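# Hardness of Prediction by Jeffreys Mixture for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the Jeffreys mixture for a Markov model can be computed in time polynomial in the data length and the model size. First, we show that even a rough computation is NP-hard. For second order chains, and for binary chains of logarithmic order, it is NP-hard to tell whether the prediction probability of a letter is above $1-\epsilon$ or below $\epsilon$. This holds even when every context has occurred $D^{1-\delta}$ times, where $D$ is the number of parameters, and the exponent is sharp. The code length and the posterior mode are also hard to approximate. Then, we show that for first order chains the posterior has exactly one critical point, which gradient ascent finds in polynomially many steps. Hence the mode becomes intractable exactly at order two.

## 1 Introduction

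We study the computational complexity of the Jeffreys mixture for Markov sources.

Takeuchi, Kawabata & Barron [1, 2] proved that a slight modification of this mixture asymptotically attains the minimax regret over all sequences (see [3] for the minimax value and [4] for more general models). The Jeffreys prior contains the stationary probabilities of the contexts, so its predictions are not given by the Laplace estimator, and [1] remarks that they are hard to calculate. That paper gives an approximation formula, valid for a fixed model and long sequences whose maximum likelihood estimate stays in the interior. In [2] the formula is combined with a Monte Carlo method. To our knowledge, it has not been asked whether the difficulty is intrinsic.

First, we show that it is. Suppose that the current context has occurred $D^{1-\delta}$ times and was followed by the same letter each time. It is NP-hard to decide whether the Jeffreys mixture gives that letter probability above $0.99$ or below $0.01$. The same holds for the modified mixture of [1]. In contrast, once the context has occurred many more than $D$ times, the Laplace estimator is a good approximation.

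Familiar hardness results for Bayesian inference rely on hidden variables, with a network or a set of topics chosen by the adversary [5, 6]. Here the data are fully observed, the model is a full Markov model, and the prior is the canonical one. The hard instance is carried by the sequence alone. Our proof uses three known ideas: concave costs make network flow problems hard [7], Dirichlet integrals over Markov chains can be written in terms of flows [8], and the de Bruijn graph splits into rotation cycles [9].

Then, we consider the posterior mode, which solves the self-consistent version of the approximation formula. For first order chains we prove an identity which shows that the mode is unique and easy to find. Likelihoods penalized through the stationary distribution appear in [10], and a uniqueness result for reversible chains is in [11]. We do not assume reversibility.

## 2 Preliminaries

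Let $\mathcal X=\{0,\dots,k\}$ and $m=k+1$. The Markov model of order $d$ has $N=m^d$ contexts, or states, $s\in\mathcal X^d$. A pair $e=(s,x)$ is an arc from $s$ to the next context. There are $M=mN$ arcs and $D=kN$ parameters. We write $\eta_e=\eta_s^x$ for the transition probabilities and $\pi_s$ for the stationary probabilities. An initial context is given together with $x^n$. Let $n_e=n_s^x$ and $n_s$ be the occurrence counts, and put $\alpha_e=n_e+1/2$ and $\alpha_s=n_s+m/2$.

By [1], the Jeffreys prior is
$$w_J(\eta)\propto W(\eta)\prod_e\eta_e^{-1/2},\qquad W=\prod_s\pi_s^{k/2}\le1 .$$
Let $q_J$ be its mixture. Let $w_{(\beta)}$ be the product of symmetric Dirichlet priors with parameter $\beta$. The mixture $q_L$ for $w_{(1/2)}$ predicts by $\bar\eta_s^x=\alpha_s^x/\alpha_s$, which, following [1], we call the Laplace estimator. If $E_0$ and $E_L$ denote expectation under $w_{(1/2)}$ and under its posterior, then
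$$q_J(x^n)=q_L(x^n)\,E_LW/E_0W. \tag{1}$$

In the coordinates $\theta_s^x=\log(\eta_s^x/\eta_s^0)$, the Jeffreys posterior has density proportional to $e^{\mathcal L}$, where
$$\mathcal L=\sum_e\alpha_e\log\eta_e+\log W,\qquad \frac{\partial\mathcal L}{\partial\theta_s^x}=\alpha_s(\bar\eta_s^x-\eta_s^x)+\frac{\partial\log W}{\partial\theta_s^x}. \tag{2}$$
A *mode* is a global maximizer of $\mathcal L$. One exists, since $\mathcal L\to-\infty$ at the boundary. It satisfies $\eta_s^x=\bar\eta_s^x+\alpha_s^{-1}\partial\log W/\partial\theta_s^x$. The approximation formula of [1] is this right side evaluated at the maximum likelihood estimate.

A *circulation* on a directed graph is a nonnegative arc weighting $z$ whose inflow and outflow agree at every node $v$. Their common value is denoted by $z_v$. Given positive rates $\gamma_e$ on a strongly connected graph, there is a vector $\rho$, unique up to scale, such that multiplying the rates out of each $s$ by $\rho_s$ gives a circulation. The *tree formula* [12] states that $\rho_s$ is proportional to the sum of $\prod\gamma_e$ over spanning trees directed towards $s$.

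If $\eta_s^x=\gamma_s^x/\gamma_s$ with $\gamma_s=\sum_x\gamma_s^x$, then $\pi_s\propto\rho_s\gamma_s$. So $\pi_s$ is a ratio of polynomials with nonnegative coefficients and degree at most one in each rate. In the variables $\log\gamma_e$, the first and second derivatives of the logarithm of such a polynomial are means and covariances of $0/1$ variables. Hence (cf. [13])
$$\Big|\frac{\partial\log\pi_s}{\partial\log\gamma_e}\Big|\le1,\qquad\Big|\frac{\partial^2\log\pi_s}{\partial\log\gamma_e\,\partial\log\gamma_{e'}}\Big|\le1. \tag{3}$$

## 3 Results

### 3.1 Hardness

We treat two families of models:

- **(A)** $d=2$, with $m$ part of the input;
- **(B)** $m=2$, with $d$ part of the input.

The sequence is written out in full, and we require $D\le n$. Thus $d\le\log_2n$ in (B).

**Theorem 1** *Fix $0<\epsilon<1/2$ and $0<\delta<1$. For each of (A) and (B), the following tasks are NP-hard.*

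1. *Given $x^n$ and a letter $x$, distinguish $q_J(x|x^n)\ge1-\epsilon$ from $q_J(x|x^n)\le\epsilon$.*
2. *With $s$ the current context, distinguish the case that every mode has $\eta_s^x\ge1-\epsilon$ from the case that every mode has $\eta_s^x\le\epsilon$.*
3. *Compute $\log q_J(x^n)$ with additive error at most $D^{1-\delta}$.*

*Tasks 1 and 2 remain hard when $n_s^x=n_s$ and every context has occurred at least $D^{1-\delta}$ times.*

**Corollary 1** *Fix $0<\beta<1/2$ and $b>0$. For (B), Task 1 is also NP-hard for the modified Jeffreys prior $(1-\bar n^{-b})w_J+\bar n^{-b}w_{(\beta)}$ of [1], with any horizon $\bar n>n$.*

The proofs are in Section 4.

**Remark 1:** The reductions for Tasks 1 and 2 are many-one, and that for Task 3 makes two queries. Polynomial time Monte Carlo methods are also excluded unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 2:** The count $D^{1-\delta}$ in Task 1 cannot be raised to a large constant times $D$, by the following bound.

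**Proposition 1** *For every sequence with current context $s$,*
$$|q_J(x|x^n)-\bar\eta_s^x|\le D/(2n_s+m).$$

*Proof:* By relabeling, assume $x\ne0$. The derivative in (2) has posterior mean zero, and $|\partial\log W/\partial\theta_s^x|\le D/2$ by (3). The posterior mean of $\eta_s^x$ is $q_J(x|x^n)$. **Q.E.D.**

### 3.2 First Order Chains

**Theorem 2** *Let $d=1$. For every alphabet and every sequence, $\mathcal L$ has exactly one critical point $\eta^*$. Gradient ascent finds $\eta$ with $\sum_s\mathrm{KL}(\eta_s^*\|\eta_s)\le\epsilon$ in a number of steps polynomial in $n$, $m$ and $1/\epsilon$.*

Here KL is the Kullback–Leibler divergence. The proof is in Section 5.

## 4 Proof of Theorem 1

We split the contexts into blocks and keep the sequence in each block so long that the block acts as a single state. Laplace integration then gives an optimization problem for flows between blocks, in which flow $z$ through a block costs a multiple of $\sqrt z$. These costs encode an exact cover problem. One short cycle of contexts must carry a large flow exactly when there is no cover, and we predict on that cycle.

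We may assume $\delta\le1/4$. Asymptotic notation refers to the instance size tending to infinity with $\delta$ fixed. A number is called *explicit* if it can be computed to within $1$ in polynomial time.

### 4.1 Construction

Let $U$ be a set of $K$ elements and $\mathcal T$ a family of three-element subsets. Deciding whether some subfamily partitions $U$ (an exact cover) is NP-complete [14]. Let $\mathcal J$ be $\mathcal T$ with $U$ adjoined as an extra member.

Define an undirected graph $G$ with vertices $r$, $P$, $p_i,p_i'$ $(i\in U)$ and $j\in\mathcal J$. Its edges are
$$rp_i,\quad p_ip_i',\quad p_i'j\ (i\in j\in\mathcal J),\quad jr\ (j\in\mathcal T),\quad UP,\quad Pr .$$
Let $V$ be the set of vertices other than $P$. Give them the weights
$$c_r=\sqrt K,\qquad c_{p_i}=5,\qquad c_{p_i'}=1,\qquad c_j=\sqrt{|j|}.$$

**Lemma 1** *In each of (A) and (B), one can construct in polynomial time a model with $M\ge|V|^{20/\delta}$ and a partition of its states into blocks $C_v$, $v\in V\cup\{P,\Omega\}$. The blocks are invariant under cyclic rotation of words and have the following properties.*

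*(a) Every block is strongly connected. Between two blocks, the numbers of arcs in the two directions agree. This number is positive if one block is $C_\Omega$. Otherwise it is at most $M^{2/3}$, and it is positive exactly for the edges of $G$.*

*(b) For $v\in V$, there are $|C_v|+2F_v$ arcs inside $C_v$, where $F_v\ge M^{1-\delta/4}$ is an integer.*

*(c) The arcs inside $C_P$ form one cycle $s_1\to\dots\to s_d\to s_1$. There are arcs from $C_\Omega$ to $s_1$ and from $s_d$ to $C_\Omega$. Every arc from $C_U$ to $C_P$ ends at $s_d$.*

*Proof:* The arcs are $yw\to wx$ with $w\in\mathcal X^{d-1}$. For a rotation invariant block put
$$t_v(w)=\#\{x:wx\in C_v\}=\#\{y:yw\in C_v\}.$$
There are $\sum_wt_u(w)t_v(w)$ arcs from $C_u$ to $C_v$. This is symmetric, and $F_v=\sum_w\binom{t_v(w)}2$. Two blocks are adjacent exactly when they contain words differing in one letter. A block is strongly connected if it is connected under rotations and one-letter changes. Two rotations of one word never differ in exactly one letter, so a single rotation class spans just a cycle.

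*Family (A).* The alphabet consists of $0$, one letter for each edge of $G$, and disjoint sets $X_v$ $(v\in V)$ of $\lceil|V|^{20/\delta}\rceil$ letters each. Let $C_v$ consist of the words $xx'$, $xe$ and $ex$, where $x,x'\in X_v$ and $e$ is an edge at $v$. With $e_1=UP$ and $e_2=Pr$, let $C_P$ consist of $s_1=e_2e_1$ and $s_2=e_1e_2$. The remaining words form $C_\Omega$.

Two blocks are adjacent exactly when they share a letter, and $C_\Omega$ contains every word having a $0$. This gives (a) and (c). Finally, $F_v\ge|X_v|\binom{|X_v|}2\ge M/(32|V|^3)$ gives (b).

*Family (B).* Take the least $l$ such that $d=l^2+l+1$ satisfies $2^d\ge|V|^{20/\delta}$. Consider the template words
$$1^l0\,u_10\,u_20\cdots u_l0,\qquad u_i\in\{0,1\}^{l-1}.$$
Divide their $d-2l-1$ free bits into four fields: two addresses of $\lceil\log_2(|V|+1)\rceil+1$ bits each, a switch of two nonconsecutive bits, and the rest. Identify the vertices in $V$ with distinct nonzero addresses of even weight. Let $C_v$ consist of all rotations of the template words
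$$(v,*,00,*),\qquad(*,v,11,*),\qquad(v,u,10,0),$$
where $*$ is arbitrary and $u\in V$ is $v$ or a neighbor of $v$. Let $C_P$ consist of the rotations of $(U,r,10,0)$. The remaining words form $C_\Omega$.

A template word has one cyclic run of $l$ ones, and its other runs of ones are shorter. So its rotations are distinct, and two rotated template words differing in one letter have this run in the same place. Since the addresses of vertices have even weight, different blocks other than $C_\Omega$ can meet only by changing one bit of a switch $10$. This produces exactly the edges of $G$, with at most two arcs in each direction.

Each $C_v$ is connected, because its two subcubes are joined by $(v,v,10,0)$ and its other template words are adjacent to the first subcube. Counting edges of that subcube gives $F_v\ge M2^{-2l}/O(|V|)$, hence (b).

For (c), let $s_d$ be the word of $C_P$ that ends with the first switch bit. Every arc from $C_U$ to $C_P$ ends there. Its first letter is not a switch bit, so changing that letter gives a word of $C_\Omega$. This supplies both required arcs.

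It remains to examine $C_\Omega$. It contains all words whose longest cyclic run of ones is longer than $l$, and these connect to $1^d$ by adding ones. It contains all words whose longest run is shorter than $l$, and these connect to $0^d$ by deleting ones. Every other word is adjacent to the first class, and $1^l0^{d-l}\in C_\Omega$ is adjacent to both. This proves (a). **Q.E.D.**

Contract each block other than $C_P$ to a *heavy* node, and keep $s_1,\dots,s_d$ as *light* nodes. Delete loops and merge parallel arcs. Call the resulting graph $Q$. It has $|Q|=O(M^{1/80})$ nodes. For a light node we set $|C_v|=1$. Put
$$A=\lceil M^{1-\delta/3}\rceil,\quad a=\lceil M^{1-\delta/2}\rceil,\quad\nu_v=c_v^2M^{20}\ (v\in V),\quad\nu_\Omega=M^{40},\quad h_v=\frac{k|C_v|}2 .$$
Concatenate the following closed walks in $Q$:

- $2A$ copies of $\Omega\to r\to p_i\to p_i'\to\Omega$ for each $i\in U$;
- for each $v\in V$, enough copies of $\Omega\to v\to\Omega$ that $v$ is left exactly $F_v$ times in all;
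- $a$ copies of the *tour* $\Omega\to s_1\to\dots\to s_d\to\Omega$.

This is possible since $2AK\le F_v$, and it takes at most $2M$ steps. Lift the walk to the states, joining consecutive arcs by simple paths inside blocks. Always leave $s_d$ by the same letter $x^*$.

Inside a heavy block define $\omega(yw\to wx)=1$ if $x\ne y$, and $\omega(xw\to wx)=m+1-t_v(w)$. This is a circulation with flow $m$ through each state. Add $\lfloor\nu_v/(m|C_v|)\rfloor$ copies of it to the lifted walk. The resulting arc counts are balanced and connected. Let $x^n$ be an Euler circuit starting and ending at $s_d$.

Then $D\le n=O(M^{40})$, every context occurs at least $a$ times, and the current context $s_d$ has always been followed by $x^*$. An arc inside a heavy block, called *internal*, has
$$\alpha_e=\frac{\nu_v}{m|C_v|}\,\omega_e+O(M),\qquad\frac{\nu_v}{m|C_v|}\ge M^{19}. \tag{4}$$
For an arc $uv$ of $Q$, let $\alpha_{uv}$ be the sum of $\alpha_e$ over the merged arcs, and let $\alpha_u=\sum_v\alpha_{uv}$. We have $\sum\alpha_{uv}\le3M$. The numbers of departures were chosen so that
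$$\alpha_v=F_v+\tfrac12\big(m|C_v|-|C_v|-2F_v\big)=h_v\qquad(v\in V). \tag{5}$$
For Task 3 we also use a *reference sequence*, constructed in the same way with $a=1$.

### 4.2 From the Posterior to Circulations

For a positive circulation $z$ on $Q$ and positive numbers $y_v$, put $\mu_v=\nu_v/y_v$ at heavy nodes and $\mu_v=z_v$ at light nodes. Define
$$\Lambda(z,y)=\sum_{uv}\big(\alpha_{uv}\log(y_uz_{uv})-y_uz_{uv}\big)+\sum_v(h_v\log\mu_v-\mu_v).$$
Let $\Phi(z)=\max_y\Lambda(z,y)$ and $\Phi^*=\sup\Phi$. Call $z$ *nearly optimal* if all $z_v\le M$ and $\Phi(z)\ge\Phi^*-M^{3/4}$.

**Lemma 2** *For both sequences, nearly optimal circulations exist, and $\log E_LW=\Phi^*+c+O(M^{3/4})$ with $c$ explicit. For $x^n$, with Jeffreys posterior probability $1-o(1)$, and also at every mode, there is a nearly optimal $z$ with*
$$\eta_{s_d}^{x^*}=z_{s_d\Omega}/z_{s_d}+o(1).$$

*Proof:* Represent the Dirichlet posterior by $\eta_s^x=\gamma_s^x/\gamma_s$, with independent Gamma variables $\gamma_e$ of shape $\alpha_e$. The merged sums $\gamma_{uv}$ are Gamma variables of shape $\alpha_{uv}$. Let
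$$\varphi(t)=t-1-\log t\ \ge\ t/2-1.$$
Let $\mathcal G$ be the event that $\alpha\varphi(\gamma/\alpha)\le M^2$ for every internal variable and every merged sum. By the Chernoff bound, $\mathcal G$ fails with probability at most $2Me^{-M^2}$. On $\mathcal G$, internal arcs have $\gamma_e=\alpha_e(1+O(M^{-8}))$, while $\gamma_{uv}\le3M^2$ and $|\log\gamma_{uv}|\le3M^2$.

*Blocks act as states.* Work on $\mathcal G$, with $\rho$ as in Section 2. Split a heavy block into nonempty sets $X$ and $Y$, and let $\gamma(X,Y)$ be the total rate from $X$ to $Y$. The flow from $X$ into $Y$ is at most the total flow out of $Y$. Hence
$$\gamma(X,Y)\min_X\rho\le\big(\gamma(Y,X)+3M^3\big)\max_Y\rho .$$
Since $\omega$ is a circulation, (4) gives $\min_X\rho\le(1+O(M^{-8}))\max_Y\rho$. Sort the block by $\rho$ and apply this at each cut. It follows that $\rho$ is constant on the block up to a factor $1+O(M^{-7})$.

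Choose one value of $\rho$ at each node of $Q$. These values exactly balance rates of the form $\gamma_{uv}(1+O(M^{-7}))$. By the tree formula, they are proportional, within $1+O(M^{-6})$, to the vector $\bar\rho$ that balances the rates $\gamma_{uv}$. Also, $\gamma_s=(1+O(M^{-8}))\nu_v/|C_v|$ for $s$ in a heavy block $C_v$.

Let $\Pi$ be the probability vector proportional to $\bar\rho_v\nu_v$ at heavy nodes and to $\bar\rho_v\sum_u\gamma_{vu}$ at light nodes. We obtain
$$W=(1+O(M^{-5}))\bar W\ \text{ on }\mathcal G,\qquad\bar W=\prod_v(\Pi_v/|C_v|)^{h_v}. \tag{6}$$

*Laplace integration.* Consider
$$R=\sum_{uv}(\alpha_{uv}\log\gamma_{uv}-\gamma_{uv})+\log\bar W$$
as a function of the at most $|Q|^2$ variables $\log\gamma_{uv}$. At $\gamma_{uv}=\alpha_{uv}$, the tree formula gives $\Pi_v\ge M^{-O(|Q|)}$, so $\log\bar W=-o(M^2)$. Since $\bar W\le1$, the maximum $R^*$ is attained at a point where $\sum\alpha_{uv}\varphi(\gamma_{uv}/\alpha_{uv})=o(M^2)$.

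The argument for (3) applies to $\Pi$, so the partial derivatives of $R$ are $O(M^2)$ on $\mathcal G$. Thus a cube of side $M^{-4}$ around the maximizer satisfies the constraints of $\mathcal G$, and $R\ge R^*-1$ on it. On the other hand, those constraints confine the variables to a cube of side $6M^2$. By (6),
$$\log E_L[W1_{\mathcal G}]=R^*-\sum_{uv}\log\Gamma(\alpha_{uv})+O(|Q|^2\log M). \tag{7}$$
This is at least $-o(M^2)$. Since $W\le1$, the complement of $\mathcal G$ is negligible, and (7) also holds for $\log E_LW$. The same volume bounds show that $\mathcal G\cap\{R\ge R^*-M^{3/4}\}$ has Jeffreys posterior probability $1-o(1)$.

Under $E_L$, the share of the letter $x^*$ in $\gamma_{s_d\Omega}$ has mean $1-O(m/a)$ and is independent of the variables defining $\mathcal G$ and $\bar W$. For $x^n$ we have $m/a\to0$. By (6), the share is therefore $1-o(1)$ with Jeffreys posterior probability $1-o(1)$.

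*Modes.* If $\eta$ is a mode, then $\gamma_s^x=\alpha_s\eta_s^x$ maximizes $\log W-I$, where
$$I=\sum_e\alpha_e\varphi\Big(\frac{\gamma_e}{\alpha_e}\Big)=\sum_{uv}\alpha_{uv}\varphi\Big(\frac{\gamma_{uv}}{\alpha_{uv}}\Big)+\sum_{e\text{ internal}}\alpha_e\varphi\Big(\frac{\gamma_e}{\alpha_e}\Big)+\sum_{uv}\alpha_{uv}\mathrm{KL}\Big(\frac{\alpha_e}{\alpha_{uv}}\Big\|\frac{\gamma_e}{\gamma_{uv}}\Big).$$
Each divergence is taken over the arcs $e$ merged into $uv$. Compare the mode with the point where $R=R^*$ and the last two sums vanish. This gives $I=o(M^2)$ at the mode, so the mode lies in $\mathcal G$. Then (6) shows that $R\ge R^*-o(1)$ and that the last sum is $o(1)$. In particular, the share of $x^*$ is again $1-o(1)$.

*Change of variables.* Every positive array of rates on $Q$ can be written as $\gamma_{uv}=y_uz_{uv}$ with $z$ a circulation. Here $1/y\propto\bar\rho$, so $\mu\propto\Pi$, and the representation is unique up to $(z,y)\mapsto(\lambda z,y/\lambda)$. With $\Sigma=\sum\mu_v$,
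$$\Lambda=R+\sum_vh_v\log|C_v|+(D/2)\log\Sigma-\Sigma .$$
The best scale has $\Sigma=D/2$. So $\Phi^*-R^*$ is explicit, and at this scale $\Phi^*-\Phi(z)\le R^*-R$. On $\mathcal G$ we also have $z_v\le\mu_v\le M$. Finally, $\gamma_{s_d\Omega}/\gamma_{s_d}=z_{s_d\Omega}/z_{s_d}$. **Q.E.D.**

### 4.3 Nearly Optimal Circulations

**Lemma 3** *For each of the two sequences there is an explicit number $\Phi^\circ$ with the following properties.*

*(a) If an exact cover exists, then for $x^n$ we have $\Phi^*=\Phi^\circ+O(M^{3/4})$, and every nearly optimal $z$ has $z_{s_d\Omega}/z_{s_d}=1-o(1)$.*

*(b) If none exists, then for $x^n$ we have $\Phi^*\le\Phi^\circ-a$, and every nearly optimal $z$ has $z_{s_d\Omega}/z_{s_d}=o(1)$.*

*(c) For the reference sequence, $\Phi^*=\Phi^\circ+O(M^{3/4})$ in either case.*

*Proof:* We maximize over each $y_v$. Up to explicit constants, a light node contributes $-\alpha_v\log z_v$, and by (5) a node $v\in V$ contributes $-2\sqrt{\nu_vz_v}$. The node $\Omega$ contributes $\chi(z_\Omega)$, where
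$$\chi(t)=\max_y\{(\alpha_\Omega-h_\Omega)\log y-yt-\nu_\Omega/y\}.$$
Put $\sigma=A^2/(4M^{20})$ and $\zeta=z/\sigma$. Let $\tau=\prod_{i=1}^dz_{s_is_{i+1}}/z_{s_i}\le1$, where $s_{d+1}$ means $\Omega$. Then
$$\Phi=c'+A\Psi+\Phi_\Omega+\Delta, \tag{8}$$
where $c'$ is explicit and
$$\Psi=2\sum_i\log(\zeta_{rp_i}\zeta_{p_ip_i'})-\sum_{v\in V}c_v\sqrt{\zeta_v},$$
$$\Phi_\Omega=\sum_{v\in V}(\alpha_{\Omega v}\log z_{\Omega v}+\alpha_{v\Omega}\log z_{v\Omega})+a\log(\tau z_{\Omega s_1})+\chi(z_\Omega).$$

The remainder $\Delta$ contains the terms $\frac k2\log z_v-z_v$ of the light nodes. It also contains the contributions of the added $1/2$'s on arcs within $V$ or incident to a light node. These have the form $\lambda\log z_{uv}$ or $\lambda\log(z_{uv}/z_u)$ with $0\le\lambda\le M^{2/3}$. There are $O(|Q|^2)$ terms. Hence $\Delta\le O(M^{3/4})$ when all $z_v\le M$, and $|\Delta|=O(M^{3/4})$ when all $z_{uv}\in[M^{-60},1]$.

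*The term $\Phi_\Omega$.* By Lemma 1(a) and the construction, $\alpha$ restricted to arcs between heavy nodes is a circulation. Let
$$B=\sum_{v\in V}\alpha_{\Omega v}=\sum_{v\in V}\alpha_{v\Omega},\qquad T=2B+a,\qquad T'=T+h_\Omega-\alpha_\Omega.$$
Since $\alpha_\Omega\le B+a+dm/2$ and $B\ge F_r$, we have $1\le T,T'\le4M$.

Write $t=z_\Omega$ and $u=z_{\Omega s_1}/t$. Telescoping gives $z_{s_d\Omega}\ge\tau ut$. So the flow from $\Omega$ to $V$ is at most $(1-u)t$, and the flow back is at most $(1-\tau u)t$. With $\bar u=u(1+\tau)/2$, concavity of the logarithm gives
$$\Phi_\Omega\le c''+\big[2B\log(1-\bar u)+a\log\bar u\big]+\big[T\log t+\chi(t)\big]+a\log\frac{2\tau}{1+\tau},$$
where $c''=\sum_{v\in V}\big(\alpha_{\Omega v}\log(\alpha_{\Omega v}/B)+\alpha_{v\Omega}\log(\alpha_{v\Omega}/B)\big)$.

The first bracket is maximal at $\bar u=a/T$. The second equals a constant minus
$$\min_y\{T\varphi(yt/T)+T'\varphi(\nu_\Omega/(yT'))\}.$$
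It is thus maximal at $t=TT'/\nu_\Omega$. If it is within $M^2$ of its maximum, then $yt\le3M^2$ and $\nu_\Omega/y\le3M^2$ for some $y$. Let $\Phi_\Omega^*$ be $c''$ plus the two maxima. We have shown
$$\Phi_\Omega\le\Phi_\Omega^*+a\log\frac{2\tau}{1+\tau},\qquad\Phi_\Omega\ge\Phi_\Omega^*-M^2\ \Rightarrow\ z_\Omega\le9M^{-36}. \tag{9}$$
The value $\Phi_\Omega^*$ is attained by the circulation $z^\Omega$ that puts $2\alpha_{uv}T'/\nu_\Omega$ on arcs between heavy nodes and $aT'/\nu_\Omega$ on the tour. Its nonzero entries are at least $M^{-40}$, and its node flows are $O(M^{-38})$.

*The term $\Psi$.* Put $\xi_i=\zeta_{rp_i}$, $\xi_i'=\zeta_{p_ip_i'}$, $f_{ij}=\zeta_{p_i'j}$ and $f_i=\sum_{j\ni i}f_{ij}$. Conservation at $p_i'$ gives $\zeta_{p_i'p_i}\ge\xi_i'-f_i-\zeta_\Omega$. Therefore
$$\zeta_{p_i}\ge\max(\xi_i,\xi_i',\xi_i+\xi_i'-f_i)-\zeta_\Omega .$$
Also $\sqrt{K\zeta_r}\ge\sum_i\sqrt{\xi_i}$, $\zeta_{p_i'}\ge\xi_i'$ and $\zeta_j\ge\sum_{i\in j}f_{ij}$. The first two of these inequalities already give $\Psi\le4K$. Define
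$$\psi(\xi,\xi',f)=2\log(\xi\xi')-\sqrt\xi-\sqrt{\xi'}-\Big[\sqrt f+5\sqrt{\max(\xi,\xi',\xi+\xi'-f)}\Big].$$

Let $w=(\xi\xi')^{1/4}$. The bracket is concave in $f$ on $[0,\min(\xi,\xi')]$ and increasing afterwards. At the two ends of this interval it is at least $5\sqrt2\,w$ and $6w$ respectively. Hence $\psi\le8\log w-8w\le-8$, and $\psi=-8$ only at $(1,1,1)$. The superlevel sets of $\psi$ are compact. Combining the inequalities, we get
$$\begin{aligned}-8K-\Psi+5K\sqrt{\zeta_\Omega}\ \ge\ &\sum_i\big(-8-\psi(\xi_i,\xi_i',f_i)\big)+\sum_i\Big(\sum_{j\ni i}\sqrt{f_{ij}}-\sqrt{f_i}\Big)\\&+\sum_j\Big(\sqrt{|j|\textstyle\sum_{i\in j}f_{ij}}-\sum_{i\in j}\sqrt{f_{ij}}\Big)+\sum_i\big(\sqrt{\zeta_{p_i'}}-\sqrt{\xi_i'}\big).\end{aligned} \tag{10}$$
Every summand on the right is nonnegative.

*Lower bounds.* Define $\Phi^\circ=c'-8AK+\Phi_\Omega^*$. Take any partition of $U$ into members of $\mathcal J$. For each $i$, send one unit around $r\to p_i\to p_i'\to j\to r$, where $j$ is the part containing $i$. If $j=U$, route the last step through the light nodes. The resulting circulation $\zeta^0$ has $\Psi=-8K$.

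Let $z^1_{uv}$ be the number of arcs merged into $uv$. This is a positive circulation. At
$$z=\sigma\zeta^0+z^\Omega+M^{-60}z^1$$
we have $A\Psi=-8AK+o(1)$, $\Phi_\Omega=\Phi_\Omega^*+a\log\tau+o(1)$ and $|\Delta|=O(M^{3/4})$. An exact cover gives $\tau=1-O(dM^{-19})$. The partition $\{U\}$ is always available and gives $\tau\ge M^{-60d}$. Thus
$$\begin{aligned}\Phi^*&\ge\Phi^\circ-O(M^{3/4})&&\text{if a cover exists},\\ \Phi^*&\ge\Phi^\circ-O(M^{3/4}+ad\log M)&&\text{always}.\end{aligned} \tag{11}$$
The last error is $o(A)$.

*Conclusion.* Let $z$ be nearly optimal. By (8), (11) and $\Psi\le4K$, we have $\Phi_\Omega\ge\Phi_\Omega^*-O(M)$. So (9) gives $\zeta_\Omega\le M^{-16}$, and then (10) gives $A(\Psi+8K)\le o(1)$. Moreover,
$$\Phi^*\le\Phi^\circ+A(\Psi+8K)+a\log\frac{2\tau}{1+\tau}+O(M^{3/4}). \tag{12}$$
With (11), this proves (c) and the estimate of $\Phi^*$ in (a). In case (a) it also forces $\tau=1-o(1)$, since $M^{3/4}=o(a)$. As $z_{s_d\Omega}/z_{s_d}\ge\tau$, (a) follows.

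For (b), (11) and (12) give $\Psi\ge-8K-o(1)$. So each of the four sums in (10) is $o(1)$. We use them in order; all estimates are uniform in $i$.

The first gives $(\xi_i,\xi_i',f_i)\to(1,1,1)$. The second then gives $\sum_j\sqrt{f_{ij}}=1+o(1)$. Since $\max_j\sqrt{f_{ij}}\ge f_i/\sum_j\sqrt{f_{ij}}$, each $i$ chooses one set $j$ with $f_{ij}=1+o(1)$, and its other $f_{ij}$ are $o(1)$.

By the third sum, a triple chosen by $g$ of its elements has $\sqrt{3g}-g=o(1)$. So $g=0$ or $g=3$. As there is no exact cover, some element chooses $U$, and hence $\zeta_U\ge1-o(1)$.

By the fourth sum, the total flow from $U$ back to the nodes $p_i'$ is $o(1)$ in the units of $\zeta$. The only other arcs out of $U$ go to $\Omega$ and $s_d$. Hence $\zeta_{s_d}\ge1-o(1)$, and
$$\tau\le z_{s_d\Omega}/z_{s_d}\le\zeta_\Omega/\zeta_{s_d}=o(1).$$
Now (12) gives $\Phi^*\le\Phi^\circ-a$. **Q.E.D.**

### 4.4 Completion of the Proofs

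*Proof of Theorem 1:* By Lemmas 2 and 3, $\eta_{s_d}^{x^*}$ is $1-o(1)$ if an exact cover exists and $o(1)$ otherwise. This holds at every mode and with posterior probability $1-o(1)$. Its posterior mean is $q_J(x^*|x^n)$. Instances of bounded size can be solved directly, so Tasks 1 and 2 are NP-hard.

For Task 3, query both sequences and subtract. The unknown term $\log E_0W$ in (1) cancels, and $\log q_L$ is explicit. By Lemmas 2 and 3(c), we obtain the value of $\Phi^*-\Phi^\circ$ for $x^n$ with error $O(M^{3/4}+D^{1-\delta})=o(a)$. This separates cases (a) and (b) of Lemma 3. **Q.E.D.**

*Proof of Corollary 1:* Let $q_{(\beta)}$ be the mixture for $w_{(\beta)}$. It suffices to show $q_{(\beta)}(x^n)/q_J(x^n)\to0$. In (B), at most $d2^{d-2l-1}=o(N/\log N)$ states lie outside $C_\Omega$.

The rates $\gamma_{uv}=\alpha_{uv}$ form a circulation on $Q$. At that point $\bar\rho$ is constant, $\Pi_\Omega=1-O(M^{-18})$, and all $\Pi_v\ge M^{-41}$. So (7) and Stirling's formula give $\log E_LW\ge-\frac N2\log N-o(N)$. Since $W\le N^{-N/2}$, (1) yields $q_J/q_L\ge e^{-o(N)}$.

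The ratio $q_{(\beta)}/q_L$ is a product over states. With $\mathrm B$ the Beta function, its factors are
$$\frac{\mathrm B(1/2,1/2)}{\mathrm B(\beta,\beta)}\cdot\frac{\mathrm B(n_s^0+\beta,n_s^1+\beta)}{\mathrm B(n_s^0+1/2,n_s^1+1/2)}=O(n).$$
All but $o(N/\log N)$ states have both arcs inside $C_\Omega$. By (4), their two counts are large and asymptotically equal. Their factors thus tend uniformly to $\mathrm B(1/2,1/2)/\mathrm B(\beta,1/2)<1$. Hence $q_{(\beta)}/q_L\le e^{-cN}$ for some $c>0$. **Q.E.D.**

## 5 Proof of Theorem 2

We first allow arbitrary positive weights $\alpha_{ij}$, with $\alpha_i=\sum_j\alpha_{ij}$. The map $z_{ij}=\pi_i\eta_i^j$ is a diffeomorphism onto the positive circulations of total mass one. In these coordinates,
$$\mathcal L=\sum_{i,j}\alpha_{ij}\log z_{ij}-\sum_i(\alpha_i-k/2)\log\pi_i .$$
At a critical point $z^*$ there are Lagrange multipliers $\lambda$ and $b_i$ with
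$$\frac{\alpha_{ij}}{z_{ij}^*}=\frac{\alpha_i-k/2}{\pi_i^*}+\lambda+b_j-b_i .$$
Multiplying by $z_{ij}^*$ and summing gives $\lambda=D/2$. Shift the multipliers so that $\min_jb_j=b_{j_0}=0$, and put $a_i=(\alpha_i-k/2)/\pi_i^*+\lambda-b_i$. Then
$$\alpha_{ij}=z_{ij}^*(a_i+b_j),\qquad\alpha_i-k/2=\pi_i^*(a_i+b_i-\lambda).$$

Every state has an arc to $j_0$. This is where order one is used, and it gives $a_i\pi_i^*\ge\alpha_{ij_0}>0$. Let $\check\eta_j^i=z_{ij}/\pi_j$ be the time-reversed chain. Substituting the last display into $\mathcal L$, we obtain for every interior $\eta$
$$\mathcal L(\eta^*)-\mathcal L(\eta)=\sum_ia_i\pi_i^*\,\mathrm{KL}(\eta_i^*\|\eta_i)+\sum_jb_j\pi_j^*\,\mathrm{KL}(\check\eta_j^*\|\check\eta_j)+\frac D2\,\mathrm{KL}(\pi^*\|\pi). \tag{13}$$
So every critical point is the unique global maximizer.

Now let $\alpha_{ij}=n_i^j+1/2$. Use all $m^2$ coordinates $\theta_{ij}$, with $\eta_i^j\propto e^{\theta_{ij}}$, and start at $\theta=0$. There $\mathcal L\ge-L_0$, where $L_0=(n+m^2)\log m$. By (3), the Hessian has norm at most $L_1=m^2(n+m^2)$ everywhere.

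A step of size $1/L_1$ along the gradient $g$ raises $\mathcal L$ by at least $\|g\|^2/(2L_1)$. Each gradient is obtained by solving linear equations for $\pi$ and its derivatives. Let $0<\kappa<1/2$. Since $\mathcal L\le0$, within $\lceil2L_0L_1/\kappa^2\rceil$ steps we reach a point $\eta$ with $\|g\|\le\kappa$.

The rows of $g$ sum to zero. Hence $\eta$ is an exact critical point for the positive weights $\alpha_{ij}-g_{ij}$, and by (13) it is the global maximizer for those weights. Therefore
$$\mathcal L(\eta^*)-\mathcal L(\eta)\le\sum_{i,j}g_{ij}\log(\eta_i^{*j}/\eta_i^j)\le4\kappa L_0 .$$
The last step uses $\sum|\log\eta_i^j|\le-2\mathcal L\le2L_0$ at both points. Finally, (13) with $a_i\pi_i^*\ge1/2$ gives $\sum_i\mathrm{KL}(\eta_i^*\|\eta_i)\le8\kappa L_0$. Take $\kappa=\min\{1/4,\epsilon/(8L_0)\}$. **Q.E.D.**

## 6 Concluding Remark

We have shown that the stationary probabilities in the Jeffreys prior make prediction NP-hard for second order chains and for binary chains of growing order. This is a worst-case result on long sequences, and we have not tried to reduce their length $O(D^{40})$. For the mode, the boundary between the tractable and intractable cases lies between orders one and two. We have not determined the complexity of the prediction probability itself for first order chains over large alphabets.
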